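\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pk}{\mathbb{P}_k}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\doo}{\mathrm{do}}
\DeclareMathOperator{\scp}{sc}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\avg}{avg}

\title{How Often Are Incentives Present?\\ Strong Completeness and a Zero--One Law\\ for Causal Influence Diagrams}
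\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graphical criteria for response, instrumental control and impact incentives are complete in a weak sense: when a criterion holds, at least one model has the incentive. We strengthen all three completeness theorems, for every single-decision diagram, by determining how large the set of such models is. Instrumental control and impact incentives are present in almost every model, whatever the domain sizes. This is never true of response incentives. When the environment's domains have sizes polynomial in $k$, the fraction of models with a response incentive is $k^{-\gamma}$ up to a factor of order $\sqrt{\log k}$, where $\gamma$ is given by an explicit graphical formula. The known criterion is exactly the condition $\gamma<\infty$. The fraction tends to one if $\gamma=0$ and to zero otherwise, so $\gamma=0$ is a sound and complete criterion for the incentive to be typical. The same law holds for materiality.
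\end{abstract}

\section{Introduction}

A designer may know the causal structure of a decision problem without knowing its probabilities or payoffs. Carey, Langlois, van Merwijk, Legg and Everitt \cite{source}, extending \cite{everitt}, show what this structure reveals about an optimal agent. They give sound and complete graphical criteria for whether the agent can have an incentive to respond to a variable, to control it instrumentally, or to have an impact on it.

The two halves of these theorems are unequal in strength. If a criterion fails, the incentive is absent from every model. If it holds, we learn only that the incentive is present in one specially constructed model. For d-separation, the corresponding gap is closed by strong completeness: d-connected variables are dependent for almost all parameters \cite{meek}. The concluding section of \cite{source} asks how often an admissible incentive is present, and suggests that a similar argument might apply.

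We answer this question. The suggestion is correct for instrumental control and impact incentives. For response incentives it is false, and the answer is governed by a different graphical criterion.

\paragraph{Overview of contributions}
After the setup (Section~\ref{sec:setup}), we study materiality (Section~\ref{sec:mat}). We attach an exponent $\gamma_X\in[0,\infty]$ to each observation $X$. We prove that it gives the rate at which the probability of materiality decays in random models with large domains, and that this probability tends to one when $\gamma_X=0$. This is our main technical result.

We then deduce the same law for response incentives (Section~\ref{sec:ri}). The criterion of \cite{source} is recovered as the statement that the exponent is finite. Deciding whether it is zero is NP-hard.

Next, we prove almost-everywhere completeness for instrumental control incentives (Section~\ref{sec:ici}) and impact incentives (Section~\ref{sec:ii}). As a consequence, every diagram has an open set of models in which all of its admissible incentives occur together.

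Sections~\ref{sec:related} and~\ref{sec:conclusion} cover related work and limitations. All proofs are in Appendix~\ref{app}.

\paragraph{Running examples}
We borrow the two examples of \cite{source}, so that the conclusions can be compared.

\begin{example}[Grade prediction]\label{ex:grade}
A prediction $D$ observes \emph{School} and \emph{Gender}, and is a parent of the utility \emph{Accuracy}. The other edges are
\[
\text{Race}\to\text{School}\to\text{Education}\to\text{Grade}\to\text{Accuracy}.
\]
The diagram admits a response incentive on \emph{Race}.
\end{example}

\begin{example}[Content recommendation]\label{ex:content}
A recommender $D$ observes a user's original opinions. These and $D$ are the parents of the user's influenced opinions. The utility \emph{Clicks} depends on $D$ and on the influenced opinions. The diagram admits an instrumental control incentive on the influenced opinions.
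\end{example}

\section{Setup}\label{sec:setup}

\subsection{Structural causal influence models}

A single-decision \emph{causal influence diagram} (CID) $\G$ is a directed acyclic graph with a decision $D$, childless utility nodes $\bU$, and structural nodes $\bX$. We call $\bO=\Pa^D$ the \emph{observations} and $\bH=\bX\setminus\bO$ the \emph{hidden nodes}. An assignment $o$ to $\bO$ is a \emph{context}. Each node counts as its own descendant. We assume that some utility descends from $D$, since otherwise none of the incentives can occur.

A \emph{structural causal influence model} (SCIM) on $\G$ makes each non-decision node a function of its parents and of its own exogenous variable. The exogenous variables are independent. Each $V\in\bX$ has domain $\{1,\dots,n_V\}$ with $n_V\ge2$, and $D$ has domain $\{1,\dots,m\}$ with $m\ge2$. A \emph{policy} $\pi$ chooses $D$ from the context and independent randomness. It is \emph{optimal} if it maximises $\E_\pi[\tU]$, where $\tU=\sum_{U\in\bU}U$. Subscripts on variables denote interventions. For instance, $\bW_d$ is the value of $\bW$ under $\doo(D=d)$, and $\tU_{\bW_d}$ is the utility when $\bW$ is set to that value while $D$ follows the policy.

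\subsection{Parameters and random models}

The \emph{tables} of a SCIM are its conditional probabilities $\theta_V(v\mid \mathrm{pa}^V)$ and its mean utilities $u_U(\mathrm{pa}^U)$. They range over a product of simplices and a Euclidean space, on which we use Lebesgue measure. They determine
\[
Q(o,d)=\E[\tU\mid o,\doo(D=d)].
\]
We call a model \emph{regular} if every context has positive probability and $Q(o,\cdot)$ always has a unique maximiser $\pi^*(o)$. In a regular model, every optimal policy chooses $\pi^*(o)$ with probability one in each context $o$.

Nested counterfactuals are not determined by the tables. For these we use \emph{response parameters} \cite{balke}: the utility tables together with, for each $V\in\bX$, a distribution over all functions from assignments of $\Pa^V$ to values of $V$. The exogenous variable of $V$ selects one such function. Every SCIM has response parameters, and they determine all the incentives considered in Sections~\ref{sec:ici} and~\ref{sec:ii}.

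\begin{definition}[Random model]\label{def:random}
Fix $m\ge2$, $\alpha>0$, and a weight $w_V>0$ for each $V\in\bX$. For an integer $k\ge2$, let $n_V=\lceil k^{w_V}\rceil$. Under $\Pk$, each row $\theta_V(\cdot\mid\mathrm{pa}^V)$ has the Dirichlet distribution with all parameters $\alpha$, each entry of $u$ is standard normal, and all of these are independent.
\end{definition}

The basic case is $\alpha=1$ and $w_V=1$. Rescaling $u$ by a positive number leaves the optimal policies unchanged. So for $\alpha=1$, our probabilities are \emph{fractions of the volume} of the parameter space, with $u$ restricted to the unit ball. We write $w(K)=\sum_{V\in K}w_V$ and $n(K)=\prod_{V\in K}n_V$. Positive constants $c,C$ may depend on $\G,m,\alpha,w$, but not on $k$.

\section{Materiality}\label{sec:mat}

An observation $X$ is \emph{material} if deleting the edge $X\to D$ lowers the attainable expected utility. It is \emph{requisite} if, given $(\bO\cup\{D\})\setminus\{X\}$, it is d-connected to a utility that descends from $D$. An observation is material in some model exactly when it is requisite \cite{source}.

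To find out how often it is material, we must count the hidden nodes involved in the connection, including hidden parents that lie off the connecting paths.

\begin{definition}[Cluster]\label{def:cluster}
The \emph{scope} of a structural node $V$ is $\scp(V)=\Pa^V\cup\{V\}$, and that of a utility is $\scp(U)=\Pa^U$. For a set $S$ of non-decision nodes, let
\[
\scp(S)=\bigcup_{V\in S}\scp(V),\qquad K_S=\scp(S)\cap\bH,\qquad \cost(S)=w(K_S).
\]
Two nodes are \emph{linked} if their scopes share a hidden node. Connectedness and components of $S$ refer to this relation. The set $S$ is \emph{live} if each of its hidden members has a child in $S$. A \emph{cluster} is a live, connected set that contains exactly one utility and has $D$ in its scope.
\end{definition}

The simplest clusters are the directed paths from $D$ to a utility, with $D$ removed. Every cluster contains such a path (Lemma~\ref{lem:requisite}).

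\begin{definition}[Rarity exponent]\label{def:gamma}
Let $a$ be the least cost of a cluster. For $X\in\bO$, let $b_X$ be the least cost of a cluster with $X$ in its scope, or $\infty$ if there is none. The \emph{rarity exponent} of $X$ is
\[
\gamma_X=\max_{X'\in\bO:\ b_{X'}\le b_X}\left[\frac{b_{X'}-a}{2}-w\bigl(\{X''\in\bO: b_{X''}<b_{X'}\}\bigr)\right].
\]
\end{definition}

Taking $X'$ with the smallest $b_{X'}$ shows that $\gamma_X\ge0$.

\begin{theorem}[Frequency of materiality]\label{thm:mat}
Let $X$ be an observation in a single-decision CID.
\begin{enumerate}
\item[(i)] $\gamma_X<\infty$ if and only if $X$ is requisite.
\item[(ii)] If $\gamma_X<\infty$, then for all sufficiently large $k$,
\[
c\,k^{-\gamma_X}\ \le\ \Pk(X\text{ is material})\ \le\ C\,k^{-\gamma_X}\sqrt{\log k}.
\]
\item[(iii)] As $k\to\infty$, this probability tends to $1$ if $\gamma_X=0$, and to $0$ otherwise.
\end{enumerate}
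The lower bound in (ii) also holds for the event that all observations $X'$ with $b_{X'}\le b_X$ are material at once.
\end{theorem}

The proof occupies Appendices~\ref{app:clusters}--\ref{app:mat}. The idea is as follows. Averaging over a hidden node $V$ shrinks a random effect by a factor $n_V^{-1/2}$. So the differences between actions have size $k^{-a/2}$, while changing $X$ moves them by about $k^{-b_X/2}$. If $b_X>a$, then $X$ can change the best action only where two actions are nearly tied. The observations that are stronger than $X$ supply many contexts in which such a tie might occur. The exponent records the worst shortfall between the precision required and the number of contexts available.

Equivalently, the typically material observations can be found by starting from $R=\emptyset$ and repeatedly adding any $X$ with
\[
b_X\le a+2w(R).
\]
An observation with $b_X>a$ can enter this set even though it rarely changes the decision in any given context. The next result measures the strength of the incentive in that sense.

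\begin{proposition}[Rate of response]\label{prop:rate}
If $X$ is requisite and the contexts $o,o'$ differ exactly at $X$, then
$\Pk\bigl(\pi^*(o)\ne\pi^*(o')\bigr)=\Theta\bigl(k^{-(b_X-a)/2}\bigr)$.
\end{proposition}

\section{Response incentives}\label{sec:ri}

\begin{definition}[Response incentive; \cite{source}]
A policy \emph{responds} to $\bW\subseteq\bX$ if, for some values of the exogenous variables, $D$ can be changed by replacing the mechanisms of $\bW$ with other functions of the same arguments. There is a \emph{response incentive} on $\bW$ if every optimal policy responds to $\bW$.
\end{definition}

The criterion of \cite{source} is that some $W\in\bW$ has a directed path to $D$ in the \emph{minimal reduction}, the graph in which edges from non-requisite observations to $D$ are deleted. No diagram allows this to be upgraded to an almost-everywhere statement.

\begin{proposition}[Response incentives are never generic]\label{prop:never}
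For every single-decision CID and all domain sizes, there is a non-empty open set of tables on which no set of nodes has a response incentive.
\end{proposition}

Although responsiveness is a counterfactual notion, it is almost always determined by the tables. Its probability under $\Pk$ is therefore well defined.

\begin{lemma}[Reduction to materiality]\label{lem:reduction}
For all domain sizes and almost all tables, every SCIM with those tables is regular, and has a response incentive on $\bW$ if and only if some material observation descends from a member of $\bW$.
\end{lemma}

Let $\gamma(\bW)$ be the least $\gamma_X$ among observations $X$ that descend from a member of $\bW$, or $\infty$ if there are none.

\begin{theorem}[Frequency of response incentives]\label{thm:ri}
Let $\G$ be a single-decision CID and $\bW\subseteq\bX$. Then $\gamma(\bW)<\infty$ if and only if the minimal reduction has a directed path from $\bW$ to $D$. In that case, for all sufficiently large $k$,
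\[
c\,k^{-\gamma(\bW)}\ \le\ \Pk(\bW\text{ has a response incentive})\ \le\ C\,k^{-\gamma(\bW)}\sqrt{\log k}.
\]
The probability tends to $1$ if $\gamma(\bW)=0$, and to $0$ otherwise.
\end{theorem}

An event of positive probability is non-empty, so Theorem~\ref{thm:ri} contains the completeness theorem of \cite{source}.

\paragraph{How often is unfairness incentivised?}
By \cite{source}, a response incentive on a sensitive attribute means that every optimal policy is counterfactually unfair. Consider Example~\ref{ex:grade} with unit weights. The cluster $\{\text{Accuracy}\}$ gives $a=1$. To bring \emph{School} into scope we must add \emph{Grade} and \emph{Education}, so $b_{\text{School}}=2$. Since $b_{\text{Gender}}=\infty$, we get $\gamma(\{\text{Race}\})=1/2$. The incentive is admissible, but occurs in only a $k^{-1/2+o(1)}$ fraction of models.

Now add the edge $\text{Gender}\to\text{Accuracy}$, so that errors may be scored differently for different groups. Then $b_{\text{Gender}}=1$ and $\gamma(\{\text{Race}\})=0$. The probability of a response incentive on \emph{Race} now tends to one, although the new edge lies on no directed path from \emph{Race}. More generally, with a chain of $r\ge1$ hidden nodes between \emph{School} and \emph{Accuracy}, the exponent is $(r-1)/2$ without the new edge and $\max\{0,(r-3)/2\}$ with it.

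\paragraph{Checking the criterion}
Whether $\gamma(\bW)$ is finite can be checked by d-separation. Unless $\mathrm{P}=\mathrm{NP}$, there is no comparably efficient test of whether it is zero.

\begin{proposition}[Hardness]\label{prop:hard}
Deciding whether $\gamma(\bW)=0$ is NP-hard, even with unit weights, one observation and two utility nodes.
\end{proposition}

\section{Instrumental control incentives}\label{sec:ici}

\begin{definition}[Instrumental control incentive; \cite{source}]
There is an \emph{instrumental control incentive} on $\bW\subseteq\bX$ in context $o$ if every optimal policy $\pi$ has some $d$ with $\E_\pi[\tU_{\bW_d}\mid o]\ne\E_\pi[\tU\mid o]$.
\end{definition}

A response incentive needs an effect large enough to reverse the ranking of two actions. Here any non-zero effect is enough, and the polynomial method of \cite{meek} applies.

\begin{theorem}[Strong completeness for instrumental control]\label{thm:ici}
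Suppose that a directed path from $D$ to a utility passes through $\bW\subseteq\bX$. Then, for all domain sizes and almost all response parameters, there is an instrumental control incentive on $\bW$ in every context $o$. It is witnessed by every action $d\ne\pi^*(o)$.
\end{theorem}

Without such a path, no model has the incentive \cite{source}. So the set of models with the incentive is either empty or of full measure. In Example~\ref{ex:content}, the incentive to influence the user's opinions is absent only on a null set.

\section{Impact incentives}\label{sec:ii}

\begin{definition}[Impact incentive; \cite{source}]
Given a metric $\delta$ on assignments to $\bW\subseteq\bX$, a threshold $t>0$ and a baseline policy $\pi'$, there is an \emph{impact incentive} on $\bW$ if $\E[\delta(\bW_\pi,\bW_{\pi'})]>t$ for every optimal $\pi$. The two policies are evaluated at the same exogenous values.
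\end{definition}

\begin{theorem}[Strong completeness for impact]\label{thm:ii}
Suppose that some member of $\bW\subseteq\bX$ descends from $D$. Then, for all domain sizes and almost all response parameters, the following holds. For every metric and every non-optimal baseline, there is a threshold at which $\bW$ has an impact incentive.
\end{theorem}

Again, the graphical hypothesis is necessary \cite{source}. An optimal baseline must be excluded, since it is at distance zero from itself.

The constructions in \cite{source} use a different model for each incentive. Our results show that one model is enough, and that it can be chosen robustly.

\begin{corollary}[Simultaneous completeness]\label{cor:all}
Let $\G$ be a single-decision CID, with domain sizes as in Definition~\ref{def:random} and $k$ sufficiently large. There is a non-empty open set of response parameters on which every requisite observation is material, and every $\bW\subseteq\bX$ has each of the three incentives that $\G$ admits on it. Instrumental control and impact incentives are present in the senses of Theorems~\ref{thm:ici} and~\ref{thm:ii}.
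\end{corollary}

\section{Related work}\label{sec:related}

\paragraph{Graphical criteria for incentives}
The three incentives and their existence criteria are due to \cite{source,everitt}. Soundness of the materiality criterion goes back to \cite{fagiuoli,ln}, and its completeness was also proved in \cite{lee}. For several decisions, van Merwijk, Carey and Everitt \cite{merwijk} give a complete criterion for value of information in soluble diagrams, and Carey, Lee and Evans \cite{insoluble} obtain partial results for insoluble ones. In all of these works, completeness means the existence of a model. Table~\ref{tab} compares the single-decision results with ours.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Concept & Previous guarantee \cite{source} & This paper\\
\midrule
Materiality & some model & fraction $k^{-\gamma_X+o(1)}$; zero--one law\\
Response incentive & some model & fraction $k^{-\gamma(\bW)+o(1)}$; zero--one law\\
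Instrumental control & some model and context & almost all models, all contexts\\
Impact & some model and baseline & almost all models, all non-optimal baselines\\
\bottomrule
\end{tabular}
\caption{What follows when the known graphical criterion holds.}\label{tab}
\end{table}

\paragraph{Typical and worst-case behaviour}
Theorem~\ref{thm:ici} and Lemma~\ref{lem:reduction} adapt Meek's argument \cite{meek}, as proposed in \cite{source}. Typicality of faithfulness has since been extended to wide classes of Bayesian networks \cite{boeken}, and Uhler et al.\ \cite{uhler} bound the volume of nearly unfaithful Gaussian models. These results concern dependence, which need not change an optimal decision. Turner et al.\ \cite{turner} study the tendencies of optimal policies over reward functions in a fixed Markov decision process. Berker et al.\ \cite{berker} characterise the largest multiplicative value of information over all payoffs in an extensive-form problem. We know of no earlier determination of the probability of materiality, or of a response incentive, from a general diagram.

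\paragraph{Techniques}
Our expansion of expected utility is a finite cluster expansion of the kind used in statistical mechanics \cite{fv}. The cancellation between two copies of it is in the spirit of switching arguments \cite{ghs}. Graphical exponents at large dimension also arise for random tensor networks \cite{hayden}. The resulting Gaussian field resembles Derrida's generalised random energy model \cite{derrida}, and we borrow from that literature the idea of constraining every scale in a second-moment calculation \cite{kistler}. Our field need not have a tree covariance, and we look for near ties where that literature looks for extreme values. Computing $a$ is a variant of the secluded path problem, and Proposition~\ref{prop:hard} follows Chechik et al.\ \cite{chechik} in reducing from vertex cover.

\section{Discussion and conclusion}\label{sec:conclusion}

The three known criteria carry different amounts of evidence. When the criterion for instrumental control or impact holds, the incentive is almost certain under any prior with a density. When the response criterion holds, the incentive may be typical or polynomially rare, and the rarity exponent says which.

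Some limitations remain. Theorems~\ref{thm:mat} and~\ref{thm:ri} are asymptotic, with the graph and the number of actions fixed, and for positive exponents they leave a gap of order $\sqrt{\log k}$. They also concern the priors of Definition~\ref{def:random}. Real environments often have nearly deterministic mechanisms and structured utilities, so a positive exponent is not a safety guarantee. Finally, we have treated one decision. With several decisions the ranking of actions depends on the other decision rules, and we do not know whether a zero--one law holds.

\begin{thebibliography}{99}\small
\bibitem{balke} A.~Balke and J.~Pearl. Counterfactual probabilities: computational methods, bounds and applications. \emph{UAI}, 1994.
\bibitem{berker} R.~E. Berker, I.~Anagnostides, E.~Tewolde, B.~H. Zhang, T.~Sandholm and V.~Conitzer. What you earn from what you learn: characterization and complexity of the value of information. arXiv:2610.19488, 2026.
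\bibitem{boeken} P.~Boeken, P.~Forr\'e and J.~M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004.
\bibitem{source} R.~Carey, E.~Langlois, C.~van Merwijk, S.~Legg and T.~Everitt. Incentives for responsiveness, instrumental control and impact. arXiv:2001.07118.
\bibitem{insoluble} R.~Carey, S.~Lee and R.~J. Evans. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883, 2024.
\bibitem{chechik} S.~Chechik, M.~P. Johnson, M.~Parter and D.~Peleg. Secluded connectivity problems. arXiv:1212.6176, 2012.
\bibitem{derrida} B.~Derrida. A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lettres} 46, 1985.
\bibitem{everitt} T.~Everitt, R.~Carey, E.~Langlois, P.~A. Ortega and S.~Legg. Agent incentives: a causal perspective. \emph{AAAI}, 2021.
\bibitem{fagiuoli} E.~Fagiuoli and M.~Zaffalon. A note about redundancy in influence diagrams. \emph{Int. J. Approximate Reasoning} 19, 1998.
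\bibitem{fv} S.~Friedli and Y.~Velenik. \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press, 2017.
\bibitem{ghs} R.~B. Griffiths, C.~A. Hurst and S.~Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{J. Math. Phys.} 11, 1970.
\bibitem{hayden} P.~Hayden, S.~Nezami, X.-L. Qi, N.~Thomas, M.~Walter and Z.~Yang. Holographic duality from random tensor networks. \emph{J. High Energy Physics}, 2016.
\bibitem{kistler} N.~Kistler. Derrida's random energy models: from spin glasses to the extremes of correlated random fields. In \emph{Correlated Random Systems: Five Different Methods}, Springer, 2015.
\bibitem{moral} S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. \emph{Networks} 20, 1990.
\bibitem{ln} S.~L. Lauritzen and D.~Nilsson. Representing and solving decision problems with limited information. \emph{Management Science} 47, 2001.
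\bibitem{lee} S.~Lee and E.~Bareinboim. Characterizing optimal mixed policies: where to intervene and what to observe. \emph{NeurIPS}, 2020.
\bibitem{mz} J.~Marcinkiewicz and A.~Zygmund. Sur les fonctions ind\'ependantes. \emph{Fund. Math.} 29, 1937.
\bibitem{meek} C.~Meek. Strong completeness and faithfulness in Bayesian networks. \emph{UAI}, 1995.
\bibitem{merwijk} C.~van Merwijk, R.~Carey and T.~Everitt. A complete criterion for value of information in soluble influence diagrams. \emph{AAAI}, 2022.
\bibitem{turner} A.~M. Turner, L.~Smith, R.~Shah, A.~Critch and P.~Tadepalli. Optimal policies tend to seek power. \emph{NeurIPS}, 2021.
\bibitem{uhler} C.~Uhler, G.~Raskutti, P.~B\"uhlmann and B.~Yu. Geometry of the faithfulness assumption in causal inference. \emph{Annals of Statistics} 41, 2013.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries}

We use three standard facts.
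\begin{enumerate}
\item A polynomial that is not identically zero on a product of simplices and Euclidean spaces vanishes only on a closed null subset of it.
\item Two nodes are d-connected given a set not containing them if and only if a path avoiding that set joins them in the moral graph of the ancestors of all the nodes concerned \cite{moral}. Two nodes are adjacent in this moral graph when they lie in a common family $\Pa^V\cup\{V\}$, with $V$ one of those ancestors.
\item For independent centred random variables $F_i$ and $p\ge2$, the Marcinkiewicz--Zygmund inequality \cite{mz} and Minkowski's inequality give
\begin{equation}\label{eq:mz}
\Bigl\|\sum_iF_i\Bigr\|_p\le C_p\Bigl(\sum_i\|F_i\|_p^2\Bigr)^{1/2}.
\end{equation}
\end{enumerate}

Let $\omega=\min_Vw_V$. An event holds \emph{with overwhelming probability} if it fails with probability $O(k^{-q})$ for every $q$. Write $\langle F,F'\rangle=\E_u[FF']$ for an expectation over the utility tables alone, and $|F|_u=\langle F,F\rangle^{1/2}$. If $F$ does not involve $u$, this is its absolute value.

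For a quantity $F$ indexed by contexts and actions, $F\prec k^{-s}$ means that for every $\epsilon>0$, with overwhelming probability, $|F|_u\le k^{-s+\epsilon}$ at all indices. There are only polynomially many indices. So, by Jensen's and Markov's inequalities, $F\prec k^{-s}$ follows from a uniform bound $\|F\|_p\le C_pk^{-s}$ for all $p\ge2$. We write $F\approx F'$ if $F-F'\prec k^{-s}$ for some $s>0$.

\subsection{Clusters and requisite observations}\label{app:clusters}

Unions of live sets are live. So are the components of a live set, because a hidden node is linked to each of its children.

\begin{lemma}\label{lem:requisite}
A live set with $D$ in its scope contains all nodes after $D$ on some directed path from $D$ to a utility. Moreover, $b_X<\infty$ if and only if $X$ is requisite.
\end{lemma}

\begin{proof}
Start at a member of a live set and, while at a hidden node, move to a child in the set. The walk ends at an observation or a utility. If it starts at a child of $D$, acyclicity excludes an observation. This proves the first claim.

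Let $U$ be a utility descending from $D$, and let $A_U$ be the set of ancestors of $U$ other than $D$, including $U$ itself. This set contains $\bO$, and it is live because no hidden node is a parent of $D$. Let $S_U$ be the component of $U$ in $A_U$. It contains every directed path from $D$ to $U$ with $D$ removed, so it is a cluster. Conversely, by the walk above, the utility $U$ of any cluster descends from $D$, and the cluster lies in $A_U$ and hence in $S_U$. Thus $b_X<\infty$ exactly when $X\in\scp(S_U)$ for some such $U$.

Now apply the moral graph criterion to $X$ and $U$, given $(\bO\cup\{D\})\setminus\{X\}$. The interior nodes of a connecting path must be hidden. The family of $D$ supplies no usable edge, since $X$ is its only unconditioned member. The node $U$ lies only in its own family. So a connecting path exists exactly when a chain of linked members of $A_U$ leads from a node with $X$ in its scope to $U$. This says that $X\in\scp(S_U)$.
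\end{proof}

\subsection{An expansion of expected utility}

Set $\xi_V=n_V\theta_V-1$ for $V\in\bX$, and $\xi_U=u_U$ for $U\in\bU$. Each $\xi_V$ is an array indexed by assignments to $\scp(V)$. Define
\[
T_S(o,d)=\avg_h\prod_{V\in S}\xi_V,\qquad \tau_S=n(K_S)^{1/2}\,T_S,
\]
where the average is uniform over assignments $h$ to $\bH$, and the arrays are evaluated at $(o,d,h)$. Three properties are immediate.
\begin{itemize}
\item $T_S$ depends on $(o,d)$ only through $\scp(S)$.
\item $T_{A\cup B}=T_AT_B$ when $A,B$ are disjoint and $K_A\cap K_B=\emptyset$.
\item $T_S=0$ unless $S$ is live. Indeed, a hidden member $V$ with no child in $S$ appears only in $\xi_V$, whose rows sum to zero.
\end{itemize}

Let $\bX^\circ$ consist of the structural nodes with a hidden node in their scope. As a function of $h$, the probability $P(h\mid o,\doo(d))$ is proportional to $\prod_{V\in\bX^\circ}(1+\xi_V)$. Put
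\[
Z=\sum_{A\subseteq\bX^\circ\text{ live}}T_A,\qquad
Z_S=\sum_{\substack{A\subseteq\bX^\circ\text{ live}\\ K_A\cap K_S=\emptyset}}T_A,\qquad
\rho_S=Z_S/Z.
\]
Here $T_\emptyset=1$, and $Z$ is the average of the product above. By Lemma~\ref{lem:requisite}, none of these quantities depends on $d$.

Expand $Q=Z^{-1}\sum_U\avg_h\xi_U\prod_{V\in\bX^\circ}(1+\xi_V)$, and in each term separate the component containing the utility. This gives $Q=\sum_ST_S\rho_S$, summed over live connected sets with exactly one utility. Terms with $D\notin\scp(S)$ do not depend on $d$. Therefore $Q(o,\cdot)$ has the same maximisers as
\begin{equation}\label{eq:Y}
Y(o,\cdot)=k^{a/2}\sum_{S\text{ a cluster}}T_S(o,\cdot)\,\rho_S(o).
\end{equation}

\begin{lemma}[Size and orthogonality]\label{lem:gram}
For every set $S$ of non-decision nodes, $T_S\prec k^{-\cost(S)/2}$. For clusters $S,S'$, with $\kappa_S=\alpha^{1-|S|}$,
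\[
\langle\tau_S(o,d),\tau_{S'}(o',d')\rangle\approx
\kappa_S\,\one\bigl[S=S',\ d=d',\ o\text{ and }o'\text{ agree on }\scp(S)\bigr].
\]
\end{lemma}

\begin{proof}
\textbf{Size.} Call a random array $\chi$ \emph{tame} if $\|\sum_i\lambda_i\chi_i\|_p\le C_p\|\lambda\|_2$ for all deterministic $\lambda$ and $p\ge2$, with $C_p$ independent of $k$. For a fixed number of independent tame arrays,
\begin{equation}\label{eq:multi}
\Bigl\|\sum\lambda_{i_1\dots i_r}\chi^1_{i_1}\cdots\chi^r_{i_r}\Bigr\|_p\le C_p\|\lambda\|_2.
\end{equation}
To see this, condition on all arrays but one, use tameness and Minkowski's inequality, and induct.

Realise each Dirichlet row by normalising independent $\mathrm{Gamma}(\alpha,1)$ variables $G$. Let $\zeta_V$ be the array of the values $G/\alpha-1$, and $\bar\zeta_V$ the array of its row means. The entries of $\zeta_V$ are independent and centred, with variance $1/\alpha$. A normalised Gamma row is independent of its sum, so $\xi_V$ is independent of $\bar\zeta_V$. Also,
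\begin{equation}\label{eq:gamma}
\xi_V(1+\bar\zeta_V)=\zeta_V-\bar\zeta_V.
\end{equation}
By \eqref{eq:mz}, the arrays $u_U$, $\zeta_V$ and $n_V^{1/2}\bar\zeta_V$ are tame, the last being indexed by $\Pa^V$ only. Equation \eqref{eq:gamma} gives $\xi_V=\E[\zeta_V-\bar\zeta_V\mid\xi_V]$. Centring rows is an orthogonal projection, so Jensen's inequality shows that $\xi_V$ is tame. Finally, $n_V^{1/2}\bar\zeta_V\xi_V$ is tame, by independence of its two factors and \eqref{eq:mz} applied across rows.

In $T_S$, distinct assignments to $K_S$ select distinct tuples of array indices, each with coefficient $1/n(K_S)$. Thus \eqref{eq:multi} gives $\|\tau_S\|_p\le C_p$, which proves the first claim.

\textbf{Passing to independent entries.} For a cluster $S$, let $\tilde\tau_S$ be $\tau_S$ with each structural $\xi_V$ replaced by $\zeta_V$. Make these replacements one at a time. By \eqref{eq:gamma}, $\xi_V-\zeta_V=-\bar\zeta_V-\bar\zeta_V\xi_V$, and each term is $n_V^{-1/2}$ times a tame array. The first term has no index for $V$. But since $S$ is live, $V$ is either observed or in the scope of another member, so distinct assignments to $K_S$ still select distinct index tuples. Hence \eqref{eq:multi} gives $\tau_S-\tilde\tau_S\prec k^{-\omega/2}$. By Cauchy--Schwarz, it suffices to prove the second claim for $\tilde\tau$.

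\textbf{Orthogonality.} For $A\subseteq\bX^\circ$ and $\Lambda\subseteq\bH$, let
\[
t_{A,\Lambda}(h_\Lambda)=n(K_A\setminus\Lambda)^{-1/2}\sum_{h_{K_A\setminus\Lambda}}\ \prod_{V\in A}\zeta_V,
\]
evaluated at $(o,d)$. Let $t'$ denote the same expression at $(o',d')$. All their moments are bounded, by \eqref{eq:multi}. Set $F(A,B,\Lambda)=\avg_{h_\Lambda}t_{A,\Lambda}t'_{B,\Lambda}$. We claim that if the scope of every component of $A$ and of $B$ meets $\Lambda$, then in every $L^p$,
\begin{equation}\label{eq:peel}
F(A,B,\Lambda)=\alpha^{-|A|}\,\one\bigl[A=B,\ (o,d)\text{ and }(o',d')\text{ agree on }\scp(A)\bigr]+O(k^{-\omega/2}).
\end{equation}

We use induction on $|A|+|B|$. If both sets are empty, then $F=1$. Otherwise choose $V\in A\cup B$ whose scope contains some $H\in\Lambda$. Write $F$ as an average of $n_H$ terms, one for each value of $H$. These terms have bounded moments and use disjoint sets of entries of $\zeta_V$. They are therefore independent given the other arrays. Let $\E_V$ denote expectation over $\zeta_V$. Applying \eqref{eq:mz} conditionally, and then Minkowski's inequality, gives
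\[
\|F-\E_VF\|_p\le C_p\,n_H^{-1/2}.
\]
If $V$ lies in just one of $A,B$, or if the two arguments disagree on $\scp(V)$, then $\E_VF=0$, as required. Otherwise, only products of an entry of $\zeta_V$ with itself survive, and
\[
\E_VF=\alpha^{-1}F\bigl(A\setminus\{V\},\,B\setminus\{V\},\,\Lambda\cup K_{\{V\}}\bigr).
\]
Each new component was linked to $V$, so the induction hypothesis applies. This proves \eqref{eq:peel}.

Finally, $\langle\tilde\tau_S(o,d),\tilde\tau_{S'}(o',d')\rangle$ is zero unless $S,S'$ have the same utility $U$ and the arguments agree on $\scp(U)$. In that case it equals $F(S\setminus\{U\},S'\setminus\{U\},K_{\{U\}})$. Clusters are connected, so \eqref{eq:peel} applies.
\end{proof}

Every non-empty subset of $\bX^\circ$ has cost at least $\omega$. Lemma~\ref{lem:gram} therefore gives $Z\approx1$ and $\rho_S\approx1$. This alone is not enough for our purposes, since a cheap cluster might still transmit the effect of $X$ through $\rho_S$. The next lemma shows that this contribution is of lower order.

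\begin{lemma}[Cancellation]\label{lem:swap}
Let $o,o'$ differ only at $X$, and let $S$ be a cluster with $X\notin\scp(S)$. Then
\[
T_S(o,d)\bigl(\rho_S(o)-\rho_S(o')\bigr)\prec k^{-(b_X+\omega)/2}.
\]
If $b_X=\infty$, the left side is zero.
\end{lemma}

\begin{proof}
Since $Z\approx1$, we may replace the difference of ratios by
\[
Z_S(o)Z(o')-Z_S(o')Z(o)=\sum_{A,B}\bigl[T_A(o)T_B(o')-T_A(o')T_B(o)\bigr],
\]
where $A,B\subseteq\bX^\circ$ are live and $K_A\cap K_S=\emptyset$. For such a pair, let $\Gamma$ be the union of the components of $A\cup B$ that have $X$ in their scope.

Suppose that $K_\Gamma\cap K_S=\emptyset$. Exchange the parts in $\Gamma$:
\[
A^*=(A\setminus\Gamma)\cup(B\cap\Gamma),\qquad B^*=(B\setminus\Gamma)\cup(A\cap\Gamma).
\]
These sets are live, $K_{A^*}$ avoids $K_S$, and their union is still $A\cup B$. So this is an involution on the pairs under consideration. Each $T$ factorises into its parts inside and outside $\Gamma$, and the outside parts do not depend on $X$. Hence $T_A(o)T_B(o')=T_{A^*}(o')T_{B^*}(o)$, and these pairs contribute zero in total.

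For each remaining pair, some component $\Gamma_1$ of $A\cup B$ has $X$ in its scope and shares a hidden node with $K_S$. Then $S\cup\Gamma_1$ is a cluster with $X$ in its scope, so
\[
b_X\le\cost(S\cup\Gamma_1)\le\cost(S)+\cost(A)+\cost(B)-\omega.
\]
The size bound of Lemma~\ref{lem:gram} now gives the result. If $b_X=\infty$, there are no remaining pairs.
\end{proof}

\subsection{A hierarchy of Gaussian increments}

Assume that there is a requisite observation. Let $\beta_1<\dots<\beta_\nu$ be the distinct finite values of $b_X$, and define
\[
R_i=\{X\in\bO:b_X=\beta_i\},\qquad \sigma_i=k^{-(\beta_i-a)/2},\qquad \delta_i=\frac{\beta_i-a}{2}-w(R_{<i}),
\]
where $R_{<i}=R_1\cup\dots\cup R_{i-1}$. Put $\sigma_0=1$. For $X\in R_j$ we have $\gamma_X=\max_{i\le j}\delta_i$.

Let $\cC_0$ consist of the clusters of cost $a$ with no observation in their scope. For $i\ge1$, let $\cC_i$ consist of the clusters of cost $\beta_i$ whose scope meets $R_i$. These families are disjoint. For $i\geq1$, every observation in the scope of a member of $\cC_i$ lies in $R_{\le i}$, and every $X\in R_i$ is in the scope of some member. Set $v_i=\sum_{S\in\cC_i}\kappa_S$. Then $v_i>0$ for $i\ge1$, and $v_0>0$ whenever $\beta_1>a$.

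Let $Y_i$ be the uniform average of $Y$ over the observations outside $R_{\le i}$, so that $Y_0$ is its average over all contexts. By Lemma~\ref{lem:swap}, $Y_\nu=Y$. Define
\[
I_0=Y_0,\qquad I_i=(Y_i-Y_{i-1})/\sigma_i .
\]
If $\cC_0$ is empty, then $\sigma_1=1$, and we instead set $Y_0=I_0=0$ and $I_1=Y_1$. In either case $Y_i=\sum_{l\le i}\sigma_lI_l$, and $I_i$ depends on the context only through $R_{\le i}$. Given $\theta$, these quantities are linear in $u$, so they are jointly Gaussian and centred.

\begin{lemma}[Covariance of the increments]\label{lem:cov}
There is $\eta>0$ such that, with overwhelming probability over $\theta$, for all indices and arguments,
\begin{equation}\label{eq:cov}
\Bigl|\langle I_i(o,d),I_{i'}(o',d')\rangle-\one[i=i',d=d']\sum_{S\in\cC_i}\kappa_S\one[o,o'\text{ agree on }\scp(S)]\Bigr|\le k^{-\eta}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gram}, it suffices to show that $I_i\approx\sum_{S\in\cC_i}\tau_S$.

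First, the average of $\tau_S$ over any set of observations that meets $\scp(S)$ is $\approx0$. Indeed, its squared norm is an average of inner products, and at most a fraction $k^{-\omega}$ of the pairs agree on $\scp(S)$.

We have $\rho_S\approx1$ and $n(K_S)=k^{\cost(S)}(1+O(k^{-\omega}))$. So \eqref{eq:Y} gives $Y\approx\sum_{\cost(S)=a}\tau_S$, summed over clusters. Averaging proves the claim for $i=0$. It also shows that the change of definition when $\cC_0$ is empty alters $I_0$ and $I_1$ by terms that are $\approx0$.

Now let $o,o'$ differ only at $X\in R_i$. In $(Y(o,d)-Y(o',d))/\sigma_i$, clusters without $X$ in their scope contribute $\approx0$ by Lemma~\ref{lem:swap}. The other clusters have cost at least $\beta_i$, and those of greater cost contribute $\approx0$ by Lemma~\ref{lem:gram}. Hence
\[
\frac{Y(o,d)-Y(o',d)}{\sigma_i}\approx\sum_{S\in\cC_i}\bigl(\tau_S(o,d)-\tau_S(o',d)\bigr).
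\]
By changing one coordinate at a time, the same holds whenever $o,o'$ agree outside $R_i$. Average over the values of $o'$ on $R_i$, and over the common values outside $R_{\le i}$. The left side becomes $I_i(o,d)$. On the right, $\tau_S(o,d)$ is unchanged and the average of $\tau_S(o',d)$ is $\approx0$.
\end{proof}

\subsection{Frequency of materiality}\label{app:mat}

We now condition on a $\theta$ satisfying \eqref{eq:cov}. Probabilities refer to $u$, and all estimates are uniform over such $\theta$. We regard $Y_i(o)$ and $I_i(o)$ as vectors in $\R^m$. Fix $q>1+(\beta_\nu-a)/2$. Events of probability $O(k^{-q})$, including the failure of \eqref{eq:cov}, are negligible in all the claimed bounds. By Gaussian tails and a union bound, outside such an event,
\begin{equation}\label{eq:tail}
\max_{o,d}|Y(o,d)-Y_{i-1}(o,d)|\le C\sigma_i\sqrt{\log k}\qquad(1\le i\le\nu).
\end{equation}

We call the covariance in \eqref{eq:cov}, with its error removed, the \emph{ideal} covariance. Consider a fixed number of increments whose ideal covariance is non-singular, omitting $I_0$ if it is zero. Their true and ideal densities then have ratio $1+o(1)$, uniformly on bounded sets. Two features of the ideal covariance will be used, for $i\ge1$.
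\begin{itemize}
\item If two contexts differ on every node of $R_i$, their increments $I_i$ are independent.
\item If they differ on at least one node of $R_i$, the pair of increments has a non-singular covariance, because at least one term $\kappa_S$ is missing from the cross-covariance.
\end{itemize}

Call $y\in\R^m$ a \emph{$t$-tie} if $\min(y_1,y_2)\ge\max_dy_d-t$.

\begin{lemma}[Ties can be broken either way]\label{lem:break}
Fix $L>0$. With probability $1-O(k^{-q})$, the following holds for all $i\ge1$. If $Y_{i-1}(x)$ is an $L\sigma_i$-tie for some assignment $x$ to $R_{<i}$, then every $X\in R_i$ is material.
\end{lemma}

\begin{proof}
Fix $i$, $x$ and $X\in R_i$, and let $r=\lceil\log^2k\rceil$. For $1\le s\le r$, let $z_s$ assign the value $2s$ to every node of $R_i$. Let $z'_s$ be the same assignment except that $X=2s-1$. Call $s$ \emph{successful} if coordinate $1$ of $I_i(x,z_s)$ exceeds its other coordinates by at least $L+1$, and coordinate $2$ of $I_i(x,z'_s)$ does the same.

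The ideal covariance $\Sigma_0$ of these $2mr$ variables is block diagonal, with $r$ copies of one fixed non-singular block. By \eqref{eq:cov}, the true covariance lies between $(1-\lambda)\Sigma_0$ and $(1+\lambda)\Sigma_0$, where $\lambda=O(rk^{-\eta})=o(1)$. The true density is therefore at most $\bigl(\frac{1+\lambda}{1-\lambda}\bigr)^{mr}$ times that of $N(0,(1+\lambda)\Sigma_0)$. Under the latter law the blocks succeed independently, each with probability at least $c$. So the probability of no success is at most $e^{o(r)}(1-c)^r$. A union bound shows that, with overwhelming probability, every triple $(i,x,X)$ has a success.

Suppose also that \eqref{eq:tail} holds and that $Y_{i-1}(x)$ is an $L\sigma_i$-tie. Extend $(x,z_s)$ and $(x,z'_s)$, for a successful $s$, to contexts that differ only at $X$. Under $Y_i$, action $1$ leads by at least $\sigma_i$ in the first context, and action $2$ does so in the second. Since $Y-Y_i=o(\sigma_i)$ uniformly, these are the unique optimal actions. Both contexts have positive probability, so no policy that ignores $X$ is optimal.
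\end{proof}

\begin{lemma}[Existence of ties]\label{lem:ties}
Fix $1\le j\le\nu$ and $\epsilon\in(0,1/2)$, and let $\gamma=\max_{i\le j}\delta_i$. There are constants $L_1,\dots,L_j$ such that, with probability at least $ck^{-\gamma}$ for large $k$, some assignment $x$ to $R_{<j}$ makes $Y_{i-1}(x)$ an $L_i\sigma_i$-tie for every $1\le i\le j$. If $\gamma=0$, the probability is at least $(1-\epsilon)^2-o(1)$.
\end{lemma}

\begin{proof}
We apply the second-moment method to a weighted count of such assignments. Constants in this proof may depend on $\epsilon$. For $y\in\R^m$, $s>0$, $L\ge0$ and $0<e\le1$, let
\[
\cB(y;s,L,e)=\Bigl\{z\in\R^m:\ z_1\in[0,1],\ \ z_2-z_1+\tfrac{y_2-y_1}{s}\in[0,e],\ \ z_d\in[-L-1,-L]\text{ for }d\ge3\Bigr\}.
\]
This set has volume $e$. If $y$ is an $Ls$-tie, the set lies in $[-L-2,L+2]^m$, and $y+sz$ is an $es$-tie for each of its points $z$.

\textbf{The weights.} First define an event $F_0$, with ideal probability $p_0$.
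\begin{itemize}
\item If $\beta_1=a$, let $F_0=\{\|Y_0\|_\infty\le L_1/2\}$, with $L_1$ large enough that $p_0\ge1-\epsilon$.
\item If $\beta_1>a$, let $L_1=1$ and $F_0=\{Y_0\in\cB(0;1,0,\sigma_1)\}$.
\end{itemize}
In both cases $p_0\ge c\sigma_1$, and on $F_0$ the vector $Y_0$ is a bounded $L_1\sigma_1$-tie.

For $1\le i<j$, let $\varphi_i$ be the density of $N(0,v_i\mathrm{Id}_m)$. Define recursively
\[
M_i=\max_{\|z\|_\infty\le L_i+2}\frac1{\varphi_i(z)},\qquad L_{i+1}=\frac{M_i}{\epsilon},\qquad e_i=\frac{L_{i+1}\sigma_{i+1}}{\sigma_i}.
\]
The $L_i$ do not depend on $k$, so $e_i\le1$ for large $k$. For an assignment $x$ to $R_{<j}$, put
\[
g_i(x)=\frac{\one\bigl[I_i(x)\in\cB(Y_{i-1}(x);\sigma_i,L_i,e_i)\bigr]}{e_i\,\varphi_i(I_i(x))},\qquad
g(x)=\one[F_0]\prod_{1\le i<j}g_i(x),\qquad \bar g=\avg_xg(x).
\]
If $g(x)>0$, induction on $i$ shows that $x$ has all the required ties and that its increments lie in a fixed bounded set. The same induction, with $M_l/e_l=\epsilon\sigma_l/\sigma_{l+1}$, gives
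\begin{equation}\label{eq:weight}
\one[F_0]\prod_{1\le l<i}g_l(x)\le\epsilon^{i-1}\frac{\sigma_1}{\sigma_i}\qquad(1\le i\le j).
\end{equation}

\textbf{First moment.} Under the ideal law, each $g_i(x)$ has conditional mean one given the earlier increments. Comparing densities gives $\E g(x)=(1+o(1))p_0$, uniformly in $x$.

\textbf{Second moment.} For a pair $x,x'$, let $i$ be the first index at which they differ on $R_i$, with $i=j$ if $x=x'$. Call the pair \emph{separated} if they differ on every node of $R_i\cup\dots\cup R_{j-1}$. This includes the case $x=x'$.

For a separated pair, the increments before level $i$ coincide, and all the other increments are independent under the ideal law. Integrating out the levels from $j-1$ down to $i$, and using \eqref{eq:weight}, gives
\[
\E[g(x)g(x')]\le(1+o(1))\,p_0\,\epsilon^{i-1}\sigma_1/\sigma_i .
\]
The fraction of pairs with index $i$ is at most $k^{-w(R_{<i})}=\sigma_ik^{\delta_i}\le\sigma_ik^\gamma$. So separated pairs contribute at most $(1+o(1))p_0\sigma_1k^\gamma/(1-\epsilon)$ to $\E\bar g^2$.

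For any other pair, we have $i<j$. Let $\Delta=Y_{j-1}(x',1)-Y_{j-1}(x',2)$. By \eqref{eq:weight},
\[
g(x')\le(\sigma_1/\sigma_j)\,\one[|\Delta|\le L_j\sigma_j].
\]
The variable $\Delta/\sigma_i$ is the sum of three terms: a linear function of $I_0(x),\dots,I_{i-1}(x)$; the difference $I_i(x',1)-I_i(x',2)$; and a remainder of variance $o(1)$ from later levels. The vector $(I_0(x),\dots,I_{j-1}(x),I_i(x'))$ has non-singular ideal covariance, because $x,x'$ differ somewhere on $R_i$. Thus the $L^2$ distance from $\Delta$ to the linear span of the coordinates of $I_0(x),\dots,I_{j-1}(x)$ is at least $c\sigma_i$. This distance is the conditional standard deviation of the Gaussian $\Delta$ given those increments. The conditional probability that $|\Delta|\le L_j\sigma_j$ is therefore at most $C\sigma_j/\sigma_i$, and
\[
\E[g(x)g(x')]\le Cp_0\sigma_1/\sigma_i .
\]
Such a pair agrees on $R_{<i}$ and on at least one more node. These pairs form a fraction $O(k^{-w(R_{<i})-\omega})$ of all pairs, so they contribute $o(p_0\sigma_1k^\gamma)$.

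\textbf{Conclusion.} By Cauchy--Schwarz,
\[
\Pr(\bar g>0)\ge\frac{(\E\bar g)^2}{\E\bar g^2}\ge(1-\epsilon-o(1))\,\frac{p_0}{\sigma_1}\,k^{-\gamma}\ge ck^{-\gamma}.
\]
If $\gamma=0$, then $\beta_1=a$, so $\sigma_1=1$ and $p_0\ge1-\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mat}]
Part (i) follows from Lemma~\ref{lem:requisite}, since $\gamma_X$ is finite exactly when $b_X$ is. If $b_X=\infty$, then $Y$ does not depend on $X$, so $X$ is almost surely immaterial. Now let $X\in R_j$.

\textbf{Upper bound.} We show that the probability is at most $Ck^{-\delta_i}\sqrt{\log k}$ for each $i\le j$. If $\beta_i=a$, then $i=1$ and $\delta_i=0$, so there is nothing to prove. Otherwise, for $d\ne d'$, the variable
\[
\Delta=Y_{i-1}(x,d)-Y_{i-1}(x,d')
\]
has variance $2\sum_{l<i}\sigma_l^2v_l+o(1)\ge c$. Indeed, either $v_0>0$, or $\sigma_1=1$ and $i\ge2$.

If $X$ is material, then it is not optimal to choose a maximiser independently of $X$. So two contexts differing only at $X$ have maximisers $d\ne d'$, respectively. They share an assignment $x$ to $R_{<i}$. The difference $Y(\cdot,d)-Y(\cdot,d')$ is non-negative at one and non-positive at the other, so \eqref{eq:tail} forces $|\Delta|\le C\sigma_i\sqrt{\log k}$. A union bound over $x,d,d'$ bounds the probability by
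\[
Cn(R_{<i})\,\sigma_i\sqrt{\log k}+O(k^{-q})\le C'k^{-\delta_i}\sqrt{\log k}.
\]

\textbf{Lower bound.} Apply Lemma~\ref{lem:ties}, and then Lemma~\ref{lem:break} with $L=\max_iL_i$. With probability at least $ck^{-\gamma_X}-O(k^{-q})$, all of $R_{\le j}$ is material. If $\gamma_X=0$, the lower limit of this probability is at least $(1-\epsilon)^2$ for every $\epsilon\in(0,1/2)$, so it tends to one. Averaging over $\theta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $X\in R_j$ and $J=(Y(o')-Y(o))/\sigma_j$. Up to terms of variance $o(1)$, we have $J=I_j(o')-I_j(o)$, and $Y(o)$ is the sum of the $I_l(o)$ with $\sigma_l=1$. By \eqref{eq:cov}, the covariance of $(Y(o),J)$ converges to a non-singular matrix. Its density is thus at most $Ce^{-c\|\cdot\|^2}$, and is bounded below on bounded sets.

A change of optimal action requires $|Y(o,d)-Y(o,d')|\le2\sigma_j\|J\|_\infty$ for some $d\ne d'$. This has probability $O(\sigma_j)$. Conversely, the optimal action changes from $2$ to $1$ if $Y(o)$ is in the interior of $\cB(0;1,0,\sigma_j)$ and $J_1>J_d+1$ for all $d\ne1$. This has probability at least $c\sigma_j$.
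\end{proof}

\subsection{Response incentives}

The remaining proofs use the path-copying models familiar from \cite{source}. A \emph{relay} along a directed path designates one value of its first node as \emph{on}, and treats the other values as \emph{off}. Each later structural node on the path has two designated values, on and off, and takes its on value exactly when its predecessor is on. A utility at the end of the path pays $1$ if its predecessor is on, and $0$ otherwise. All other utilities are zero. Structural nodes off the path are constants of our choice. A path starting at $D$ contains no observations, so its relay can be made to produce any given context.

\begin{proof}[Proof of Proposition~\ref{prop:never}]
Take a relay from $D$ to a utility, with action $1$ on, but make the structural nodes off the path independent and uniform. Every context has positive probability, and $Q(o,1)>Q(o,d)$ for $d\ne1$. These strict inequalities persist in a neighbourhood. There, the constant policy $1$ is optimal, and it responds to nothing.
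\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
For each $o$ and $d\ne d'$, the quantity $P(o)(Q(o,d)-Q(o,d'))$ is a polynomial in the tables. It equals $1$ at a relay from $D$ to a utility with context $o$ and with $d$ on. So almost every model is regular. In a regular model, $X$ is material exactly when $\pi^*$ depends on $X$. If $\pi^*$ depends on no descendant of $\bW$, it does not respond to $\bW$.

Conversely, let $\pi$ be any deterministic policy that depends on an observed descendant of $\bW$. Choose a shortest directed path from some $W\in\bW$ to an observation $X$ on which $\pi$ depends, allowing length zero. Then $\pi$ depends on no other node of the path. Choose contexts $o,o'$ differing only at $X$ with $\pi(o)\ne\pi(o')$. Take a relay in which $X$ has on value $o_X$ and off value $o'_X$, and the observations off the path agree with $o$. For the corresponding on and off values $x_1,x_0$ of $W$, the polynomial
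\[
P_\pi\bigl(D=\pi(o)\mid\doo(W=x_1)\bigr)-P_\pi\bigl(D=\pi(o)\mid\doo(W=x_0)\bigr)
\]
equals $1$ at this relay. There are finitely many pairs $(\pi,\bW)$, so all these polynomials are non-zero at almost all tables.

At such tables, take $\pi=\pi^*$. At least one of the two interventions changes the distribution of $D$. In any SCIM with these tables, it must therefore change $D$ with positive probability. The same is true of every optimal policy, since each agrees almost surely with $\pi^*$ in every context.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ri}]
The minimal reduction has a directed path from $\bW$ to $D$ exactly when a requisite observation descends from $\bW$. By Theorem~\ref{thm:mat}(i), this means $\gamma(\bW)<\infty$. By Lemma~\ref{lem:reduction}, the event of a response incentive is, up to a null set, the union of the events that the observed descendants of $\bW$ are material. Apply Theorem~\ref{thm:mat} to a descendant with the least exponent for the lower bounds, and use a union bound for the upper bound.
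\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Take a vertex cover instance with $r\ge1$ edges and budget $t$, which we may assume is at most the number of vertices. Create a hidden root $B_y$ for each vertex $y$, and set $J_0=D$. For the $i$th edge, create a hidden node $J_i$ and, for each of its two endpoints $y$, a hidden node $A_{i,y}$ with edges
\[
J_{i-1}\to A_{i,y}\to J_i,\qquad B_y\to A_{i,y}.
\]
Add a root $X$ as the only parent of $D$, and a utility $U$ with parents $J_r$ and $X$. Add a second utility $U'$ whose parents are $D$ and $3r+t$ new hidden roots.

A directed path from $D$ to $U$ chooses one endpoint of every edge. Its cost is $3r$ plus the number of distinct vertices chosen. Every cluster containing $U$ contains such a path and has $X$ in its scope. Every cluster containing $U'$ has cost $3r+t$ and does not have $X$ in its scope. If $t^*$ is the least size of a vertex cover, then $b_X=3r+t^*$ and $a=3r+\min(t,t^*)$. So $\gamma(\{X\})=(b_X-a)/2$ vanishes exactly when $t^*\le t$.
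\end{proof}

\subsection{Instrumental control and impact incentives}

The map from response parameters to tables is linear and onto. A non-zero polynomial in the tables is therefore a non-zero polynomial in the response parameters. In particular, the conclusion of Lemma~\ref{lem:reduction} holds outside a closed null set of response parameters.

\begin{proof}[Proof of Theorem~\ref{thm:ici}]
Fix a deterministic policy $\pi$, a context $o$ and an action $d\ne\pi(o)$. The quantity
\[
\E_\pi\bigl[\one[\bO=o]\,(\tU_{\bW_d}-\tU)\bigr]
\]
is a polynomial in the response parameters. Evaluate it at a relay along the given path, with context $o$ and with $d$ on. Under $\pi$, all nodes of the path are off, so $\tU=0$. Setting $\bW$ to $\bW_d$ turns on its members on the path, and hence every later node, so $\tU_{\bW_d}=1$. The polynomial is therefore non-zero.

There are finitely many triples $(\pi,o,d)$. For almost all parameters, the model is regular and none of these polynomials vanishes. Taking $\pi=\pi^*$ proves the theorem.
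\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ii}]
For almost all parameters, the model is regular and every response function has positive probability. A non-optimal baseline $\pi'$ then chooses some $d\ne\pi^*(o)$ with positive probability in some context $o$. Take a relay from $D$ to a member of $\bW$, with context $o$ and with $d$ on. With positive probability, the exogenous variables select exactly the structural functions of this relay, and $\pi'$ chooses $d$. On this event $\bW_{\pi'}\ne\bW_{\pi^*}$. Hence $\E[\delta(\bW_{\pi^*},\bW_{\pi'})]>0$. This expectation is the same for every optimal policy, so half of it is a suitable threshold.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Attainable utility is a maximum of finitely many polynomials, so materiality is an open condition. By the last sentence of Theorem~\ref{thm:mat}, the set of tables at which every requisite observation is material is non-empty for large $k$. Its preimage among response parameters is non-empty and open. Remove the finitely many closed null sets excluded in the proofs of Lemma~\ref{lem:reduction} and Theorems~\ref{thm:ici} and~\ref{thm:ii}. The remaining set is non-empty and open, and has all the stated properties.
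\end{proof}

\end{document}
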